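# Which Prediction Schemes Can Beat a Memoryless Individual Sequence?

Claude

*Autonomous unpublished manuscript*

**Abstract**

Memoryless individual sequences are defined by the failure of continuous Markov prediction schemes. We ask which other schemes, with arbitrary memory, must fail as well. It is shown that the advantage of any scheme over the Markov schemes is at most twice the causal entropy of its own forecasts. Conversely, a scheme that does not see signs is useless on all memoryless sequences only if this entropy vanishes. The same holds on binary sequences for every scheme that confuses even one pair of words. These results extend the Kamae–Weiss theorem from fixed selections to rules that read the data. It is further shown that the largest advantage of a recurrent machine over the Markov schemes is exactly its minimax regret per round. Thus a machine can be learned if and only if it never outperforms the Markov schemes.

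**Key words and phrases.** Individual sequence, memoryless, normal number, selection rule, causal entropy, minimax regret.

## 1 Introduction

Every definition of randomness through prediction begins with a family of forecasters. Nobel [19] chose the continuous Markov schemes, and called a sequence memoryless when none of them improves on a constant. He showed that such sequences obey several classical limit laws.

Another classical property of random sequences is that no gambling system works against them. An individual sequence cannot have this property in full, since some scheme simply recites it. The question is where the boundary lies. A memoryless binary sequence defeats every finite automaton, yet it may be predicted with a single stack. An exact boundary is known for rules that never look at the data, where it is given by the theorem of Kamae and Weiss.

This paper gives two answers for rules that do look at the data. The first concerns a single scheme. Under either of two mild hypotheses, the scheme helps to predict some memoryless sequence exactly when its own forecasts can be unpredictable. The second concerns a recurrent machine with an unknown initial state, and needs no such hypothesis. The most that the machine can gain over the Markov schemes equals the price of learning it.

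### 1.1 Memoryless Sequences and General Schemes

Numerical sequences take values in $[-1,1]$, and logarithms are natural. A *prediction scheme* is a Borel map $F$ from finite strings to $[-1,1]$. Its forecasts along $\mathbf x$ are $y_t=F(x_1^{t-1})$, and its average loss is
$$L_n(F,\mathbf x)=\frac1n\sum_{t=1}^n(y_t-x_t)^2 .$$
A *Markov scheme* forecasts $g(x_{t-k}^{t-1})$, where $k\ge0$ and $g$ is any continuous real function; it forecasts $0$ when $t\le k$. Following [19], $\mathbf x$ is *memoryless*, with centering constant $c=c(\mathbf x)$, if $\liminf_n[L_n(g,\mathbf x)-L_n(c,\mathbf x)]\ge0$ for every Markov scheme $g$. By [19, Theorem 1], the memoryless $\{0,1\}$-valued sequences with $c(\mathbf x)=p$ are those having Bernoulli($p$) block frequencies. We call them *$p$-normal*.

The *advantage* of $F$ on $\mathbf x$ is
$$\Delta(F,\mathbf x)=\inf_g\,\limsup_{n\to\infty}\,[L_n(g,\mathbf x)-L_n(F,\mathbf x)],$$
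where the infimum is over Markov schemes. If $\mathbf x$ is memoryless, it is attained by the constant $c(\mathbf x)$.

Forecasts may be informative without being accurate, so we allow them to be processed. Given any sequence $\mathbf y$, a *$\mathbf y$-assisted scheme* forecasts $G_t=G(x_{t-k}^{t-1},y_{t-k}^{t})$, with $G$ continuous. Its loss and advantage are defined as above.

**Definition:** A memoryless sequence $\mathbf x$ *withstands* $\mathbf y$ if $\Delta(G,\mathbf x)\le0$ for every $\mathbf y$-assisted scheme $G$. It withstands $F$ if it withstands the forecasts of $F$ along $\mathbf x$.

### 1.2 Causal Entropy

A two-sided stationary process $(X,Y)$ is a *limit process* of $(\mathbf x,\mathbf y)$ if, along one sequence of sample sizes, the empirical block distributions of every order converge weakly to those of $(X,Y)$. The same term is used for sequences in any compact metric space. Every sequence of sample sizes has a subsequence with a limit process.

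A *quantizer* is a function $q(y)=\#\{a\in D:a<y\}$, where $D\subset\mathbb R$ is finite. We write $X_{<0}$ for $(X_t)_{t<0}$, and so on.

**Definition:** The *causal entropy* of $\mathbf y$ given $\mathbf x$ is
$$h(\mathbf y\|\mathbf x)=\sup H(Q_0\mid Q_{<0},X_{<0}),\qquad Q_t=q(Y_t),$$
where the supremum is over limit processes and quantizers.

The causal entropy vanishes when, in the limit, each quantized forecast is determined by the earlier quantized forecasts and observations. No convergence of empirical distributions is assumed.

### 1.3 Overview of Some Related Work

Weiss [24] and Kamae [11] proved that a fixed set of indices with positive lower density selects a normal subsequence from every normal sequence if and only if all limit processes of its indicator have zero entropy. The underlying phenomenon is Furstenberg's disjointness [10]. McGoff and Nobel [16] proved a related equivalence between zero entropy and zero mean width for dynamical models. None of these rules or models receives input.

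Rules that read the data have been studied one computational model at a time. Finite automata preserve normality [2, 12], and they never outperform Markov schemes on an individual sequence [8, 17]. Related results for counter, probabilistic and quantum automata appear in [3, 4, 7]. On the other side, simple non-regular languages fail to preserve normality [18], and pushdown machines can compress or predict better than finite ones [5, 7]. We know of no earlier general criterion that is both necessary and sufficient. Frongillo and Nobel [9] extend [19] to other losses; only the squared loss is considered here.

Several of our tools are borrowed. Causally conditioned entropy is due to Kramer [13]. Lemma 1 is a stationary form of the conservation law of Massey and Massey [15], and the value of causal side information for random sources is studied in [20]. The passage from a limit process back to an individual sequence follows the strategy of [11]. Theorem 4 combines minimax duality [1] with the averaging used in the variational principle for entropy [23]. Offset complexities and sequential covering numbers come from [21] and [22].

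### 1.4 Outline

Section 2 states the results, first for single schemes and then for machines. Section 3 gives examples on both sides of the boundary, and shows that the entropy criterion needs some hypothesis on the scheme. The proofs are in Section 4.

## 2 Overview of Principal Results

### 2.1 An Entropy Bound

The first result applies to every scheme and every sequence.

**Theorem 1** *For all sequences $\mathbf x,\mathbf y$ and every $\mathbf y$-assisted scheme $G$,*
$$\Delta(G,\mathbf x)\le 2\,h(\mathbf y\|\mathbf x).$$

**Corollary 1** *If $\mathbf x$ is memoryless and $h(\mathbf y\|\mathbf x)=0$, then $\mathbf x$ withstands $\mathbf y$. If in addition $\mathbf y$ is the indicator of a set of positive lower density, then the subsequence $(x_t:y_t=1)$ is memoryless, with the same centering constant.*

### 2.2 A Converse for Real Valued Sequences

A memoryless sequence can carry arbitrary information in its magnitudes. Any scheme can therefore be tested, on any input, by encoding the input as magnitudes and asking the scheme to predict the signed values. Causal entropy determines the outcome of this test.

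**Theorem 2** *Let $\mathbf u$ take values in $[1/2,1]$, and let $\mathbf y$ be any sequence. The following are equivalent.*

*(a) $h(\mathbf y\|\mathbf u)=0$.*

*(b) Every memoryless $\mathbf x$ with $|x_t|=u_t$ for all $t$ withstands $\mathbf y$.*

*(c) $n^{-1}\sum_{t=1}^n x_ty_t\to0$ for every such $\mathbf x$ with $c(\mathbf x)=0$.*

The case $u_t\equiv1$, together with Corollary 1, is the Kamae–Weiss theorem.

**Remark:** Normal test sequences would not suffice in (c). Let $\mathbf u$ be normal over $\{1/2,1\}$, and let $\mathbf y=\mathbf u$. Then $h(\mathbf y\|\mathbf u)=\log2$, but the averages in (c) tend to zero whenever $\mathbf x$ is normal over $\{\pm1/2,\pm1\}$.

### 2.3 A Converse for Binary Sequences

Now suppose that the scheme reads the entire sequence that is to be predicted.

**Definition:** A scheme $F$ on binary strings is *forgetful* if there are words $\alpha\ne\beta$ such that $F(s\alpha s')=F(s\beta s')$ for all words $s,s'$.

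A single pair of words, of any lengths, is enough. Schemes that depend only on the time are forgetful, as are finite automata. The indicator of a language is forgetful unless its syntactic congruence is equality.

**Theorem 3** *Let $F$ be forgetful, and let $0<p<1$. Every $p$-normal sequence withstands $F$ if and only if the forecasts $\mathbf y$ of $F$ satisfy $h(\mathbf y\|\mathbf x)=0$ along every $p$-normal sequence $\mathbf x$.*

When the entropy is positive, the successful scheme is one assisted by $F$; it need not be $F$ itself. Section 3.3 shows that forgetfulness cannot be omitted.

### 2.4 Recurrent Machines

Let $A\subseteq[-1,1]$ be compact. A *machine* over $A$ consists of a compact metric space $\mathcal Z$ and continuous maps $\Phi:\mathcal Z\times A\to\mathcal Z$ and $r:\mathcal Z\to[-1,1]$. Each initial state $z$ defines a scheme $F_z$ by
$$z_1=z,\qquad y_t=r(z_t),\qquad z_{t+1}=\Phi(z_t,x_t).$$
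For finite $A$, this covers every family of schemes that is closed under pointwise limits and under the restarts $F\mapsto F(a\,\cdot)$, $a\in A$. One takes the family itself as $\mathcal Z$.

Let $B_n(x_1^n)=\min_z nL_n(F_z,\mathbf x)$ be the loss of the best initial state in hindsight. The minimax regret is
$$R_n=\inf_F\,\sup_{x_1^n\in A^n}\,[\,nL_n(F,\mathbf x)-B_n(x_1^n)\,].$$
For $c$ in the convex hull of $A$, define
$$\Gamma_n(c)=\sup E\Big[\sum_{t=1}^n(X_t-c)^2-B_n(X_1^n)\Big],$$
where the supremum is over laws on $A^n$ with $E[X_t\mid X_1^{t-1}]=c$. If $A$ has two points, there is only one such law.

The loss $B_n$ is superadditive under concatenation, so $R_n$ and $\Gamma_n(c)$ are subadditive. Put $\rho=\lim_n R_n/n$ and $\gamma(c)=\lim_n\Gamma_n(c)/n$.

**Theorem 4** *For every machine,*
$$\max_{\mathbf x\in A^\infty,\ z\in\mathcal Z}\Delta(F_z,\mathbf x)=\rho .$$
*Moreover:*

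*(a) For each $m$ there is a Markov scheme $g$ of order $m-1$ such that, for all $\mathbf x$, $z$ and $n$,*
$$L_n(g,\mathbf x)\le L_n(F_z,\mathbf x)+\frac{R_m}{m}+\frac{5m}{n}.$$

*(b) For every countable family of schemes there are $\mathbf x$ and $z$ such that $\liminf_n[L_n(F,\mathbf x)-L_n(F_z,\mathbf x)]\ge\rho$ for each $F$ in the family.*

*(c) The maximum of $\Delta(F_z,\mathbf x)$ over $z$ and over memoryless $\mathbf x\in A^\infty$ with $c(\mathbf x)=c$ is $\gamma(c)$.*

Suppose that some scheme is asymptotically as good as each $F_z$ on each sequence, with no uniformity assumed. Then $\rho\le0$ by (b), and by (a) the Markov schemes compete with the machine uniformly. Thus no aggregating method can attain a machine benchmark that is more demanding than the Markov one.

For machines, the entropy condition has a combinatorial form. Let $N_n(\epsilon)$ be the least size of a family of schemes with the following property: for every $z$ and $x_1^n$, some member forecasts within $\epsilon$ of $F_z$ at all times $t\le n$ along $x_1^n$.

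**Theorem 5** *The forecasts of a machine satisfy $h(\mathbf y\|\mathbf x)=0$ for all $\mathbf x$ and $z$ if and only if $n^{-1}\log N_n(\epsilon)\to0$ for every $\epsilon>0$.*

**Corollary 2** *Suppose that $A=-A$, that $|a|\ge1/2$ on $A$, and that $\Phi(z,a)=\Phi(z,-a)$. The following are equivalent.*

*(a) Every memoryless sequence in $A^\infty$ withstands every $F_z$.*

*(b) The forecasts have zero causal entropy for all $\mathbf x$ and $z$.*

*(c) $N_n(\epsilon)$ grows subexponentially for every $\epsilon>0$.*

*(d) For every $\lambda\in[-1,1]$, the machine with output $\lambda r$ has $\rho\le0$.*

## 3 Examples of Prediction Schemes

### 3.1 Machines That Never Outperform Markov Schemes

By Theorems 1 and 5, none of the following machines has a positive advantage on any sequence, whatever its continuous output $r$. For automata, compare [7, 8, 17].

*Nonexpansive machines.* If no map $\Phi(\cdot,a)$ increases distances, a finite net of initial states shows that $N_n(\epsilon)$ is bounded. Examples are finite automata, probabilistic automata (with distributions as states), and quantum automata (with density matrices as states).

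*Counter machines.* Consider a finite control with $d$ counters, each tested for zero and changed by at most one per step. Allowing counters the value $\infty$ makes the state space compact. Values above $n$ cannot be distinguished in $n$ steps, so $N_n(\epsilon)=O(n^d)$.

*Hidden Markov filters.* Let $A$ be finite, let $\mathcal Z$ be the probability simplex in $\mathbb R^d$, and let $\Phi(z,a)=zM_a/\|zM_a\|_1$. Here the $M_a$ are nonnegative matrices without zero rows; no filter stability is assumed. For some $C\ge1$, every product $M$ of at most $n$ of them has row sums in $[C^{-n},C^n]$.

Fix a small $\theta>0$. Obtain $z'$ from $z$ by setting entries below $\theta C^{-2n}$ to zero and rounding the others down to powers of $1-\theta$. Then $\|zM-z'M\|_1\le(d+1)\theta\|zM\|_1$. There are $O(n^d)$ vectors $z'$, so $N_n(\epsilon)=O(n^d)$.

### 3.2 A One-Dimensional Machine with Positive Advantage

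Let $A=\{-1,1\}$, $\mathcal Z=[-1,1]$ and $r(z)=z$. Let $\Phi(z,a)$ be $2z-a$ clipped to $[-1,1]$. Along a fixed input the forecasts are monotone in $z$, so $O(n/\epsilon)$ forecast sequences approximate all the others. Covering numbers computed after seeing the input thus have no exponential growth.

However, the initial state $z=\sum_{j\ge1}2^{-j}x_j$ gives $y_t=\sum_{j\ge0}2^{-j-1}x_{t+j}$. On a normal sequence the limiting loss is $1/3$, so $\rho\ge\gamma(0)\ge2/3$. Causal conditioning is therefore essential. The mechanism is the familiar difficulty of learning thresholds online [14].

### 3.3 A Scheme That Censors Itself

**Proposition 1** *There is a scheme that every $1/2$-normal sequence withstands, but whose forecasts have causal entropy $\log2$ along some $1/2$-normal sequence.*

**Proof:** Fix a $1/2$-normal sequence $\mathbf b$. Let $G^1,G^2,\ldots$ list the indicators of the possible values of $(x_{t-k}^{t-1},b_{t-k}^t)$, $k\ge0$. Sound an alarm at time $n$ if, for some $i$,
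$$\Big|\sum_{t=1}^nG^i_t\,(x_t-\tfrac12)\Big|>C_i+n^{2/3}.$$
By the Azuma–Hoeffding inequality, the $C_i$ can be chosen so that fair coin tosses sound an alarm with probability at most $1/2$. Let $F$ forecast $b_t$ until an alarm has sounded, and $0$ afterwards.

Let $\mathbf x$ be $1/2$-normal. If an alarm sounds, the forecasts are eventually zero. If none sounds, all the displayed sums are $o(n)$. In either case $\mathbf x$ withstands $F$, by Lemma A below. With probability at least $1/2$, a coin tossing sequence sounds no alarm and is jointly normal with $\mathbf b$. The causal entropy is then $\log2$. ∎

## 4 Proofs of Principal Results

### 4.1 Limit Processes and Martingale Differences

**Lemma A** *For sequences $\mathbf x,\mathbf y$ and a constant $c$, the following are equivalent.*

*(a) $\mathbf x$ is memoryless with $c(\mathbf x)=c$, and withstands $\mathbf y$.*

*(b) $n^{-1}\sum_{t\le n}G_t(x_t-c)\to0$ for every $\mathbf y$-assisted scheme $G$.*

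*(c) $E[X_0\mid X_{<0},Y_{\le0}]=c$ for every limit process.*

The equivalence of (a) and (b) is [19, Lemma 2], applied to $\mathbf x-c$. Conditions (b) and (c) are equivalent by compactness and the density in $L^2$ of continuous functions of finitely many coordinates. Taking $\mathbf y=0$ characterizes memoryless sequences.

**Lemma B** *Averages of uniformly bounded martingale differences tend to zero almost surely. So do averages of centered, uniformly bounded, finitely dependent random variables.*

The first statement is standard. The second follows by splitting the indices into residue classes.

### 4.2 The Entropy Bound

**Lemma 1** *If $(X,Q)$ is stationary and $Q$ is finite valued, then*
$$H(Q_0\mid Q_{<0},X_{<0})=H(Q_0\mid Q_{<0},X)+\lim_{k\to\infty}I(X_0;Q_{-k}^0\mid X_{<0}),$$
*where $X$ denotes the entire two-sided process. The last limit is nondecreasing.*

**Proof:** Put $a_t=H(Q_1^t\mid X_{\le t})$. By the chain rule,
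$$a_t-a_{t-1}=H(Q_t\mid Q_1^{t-1},X_{<t})-I(X_t;Q_1^t\mid X_{<t}).$$
By stationarity and martingale convergence, $a_n/n$ therefore tends to $H(Q_0\mid Q_{<0},X_{<0})$ minus the limiting information. On the other hand,
$$a_n=\sum_{t=1}^nH(Q_0\mid Q_{1-t}^{-1},X_{\le n-t}).$$
These summands are bounded, and tend to $H(Q_0\mid Q_{<0},X)$ as $t$ and $n-t$ both tend to infinity. ∎

**Proof of Theorem 1:** Assume that $h=h(\mathbf y\|\mathbf x)$ is finite. For a limit process, put
$$\mu=E[X_0\mid X_{<0}],\qquad \mu^*=E[X_0\mid X_{<0},Y_{\le0}].$$
As $|X_0|\le1$, Pinsker's inequality and Lemma 1 give, for every quantizer and every $k$,
$$E\big(E[X_0\mid X_{<0},Q_{-k}^0]-\mu\big)^2\le2I(X_0;Q_{-k}^0\mid X_{<0})\le2h .$$
Increasing $k$ and refining the quantizer yields
$$E(\mu^*-\mu)^2\le2h. \tag{1}$$
Consequently
$$E(\mu-X_0)^2-E(G_0-X_0)^2\le E(\mu-X_0)^2-E(\mu^*-X_0)^2\le2h.$$

Fix $\epsilon>0$. Approximating $\mu$ in $L^2$, we find a Markov scheme $g$ with values in $[-1,1]$ whose expected loss exceeds that of $G$ by less than $2h+\epsilon$. This condition is open in the law of $(X,Y)$, and the set of limit laws is compact. Hence there are Markov schemes $g^1,\ldots,g^l$, of orders at most some $k$, with
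$$\limsup_n\,[\min_iL_n(g^i,\mathbf x)-L_n(G,\mathbf x)]\le2h+\epsilon .$$

These schemes form a machine whose state consists of $i$ and the last $k$ inputs. Exponential weighting gives $R_m\le4k+8\log l$ for this machine [6, Section 3.3]. By Theorem 4(a), whose proof is independent of the present one, a single Markov scheme comes asymptotically within $\epsilon$ of the minimum. Thus $\Delta(G,\mathbf x)\le2h+2\epsilon$. ∎

**Proof of Corollary 1:** By (1), $\mu^*=\mu=c(\mathbf x)$ for every limit process. The first claim follows from Lemma A.

For the second, let $g$ be a continuous function of $k$ arguments. At a selected time $t$, let $\tilde g_t$ be its value on the preceding $k$ selected terms, if they exist. Otherwise put $\tilde g_t=0$. Replacing $\tilde g_t$ by zero when those terms reach back more than $\ell$ steps gives a $\mathbf y$-assisted scheme. The replacement affects at most $kn/\ell$ times $t\le n$, since the distances reached back sum to at most $kn$.

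Lemma A(b), followed by $\ell\to\infty$, gives $\sum_{t\le n}\tilde g_t(x_t-c(\mathbf x))=o(n)$. The number of selected times is at least a constant multiple of $n$ for large $n$, so Lemma A applies to the subsequence. ∎

### 4.3 From Innovations to Individual Sequences

Both converses use the next two lemmas. The first turns positive entropy into a martingale difference correlated with the forecasts.

**Lemma 2** *Let $(U,Y)$ be stationary. Let $\mathcal A_t=\sigma(U_{\le t})$ for all $t$, or let $\mathcal A_t=\sigma(U)$ for all $t$. Suppose that $H(Q_0\mid Q_{<0},\mathcal A_{-1})>0$ for some quantizer. Then there are a number $a$, a filtration $\mathcal G_t\supseteq\mathcal A_t$, and $\mathcal G_t$-martingale differences $\zeta_t\in[-1,1]$ such that $(Y_0-a)\zeta_0$ is nonnegative and not almost surely zero. The $\zeta_t$ are the shifts of one measurable function of $(U,Y)$.*

**Proof:** The variable $Q_t$ carries the same information as the indicators $\mathbf 1\{Y_t>a\}$, $a\in D$. By subadditivity, one of these indicator processes, say $T_t$, satisfies $H(T_0\mid T_{<0},\mathcal A_{-1})>0$. Put
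$$\mathcal G_t=\mathcal A_t\vee\sigma(T_{\le t}),\qquad \pi_t=E[T_t\mid\mathcal G_{t-1}],\qquad \zeta_t=T_t-\pi_t .$$
Then $(Y_0-a)\zeta_0\ge0$, with strict inequality on $\{T_0=1,\pi_0<1\}$. This event has positive probability because $P(0<\pi_0<1)>0$. ∎

The second lemma copies such a process onto an individual sequence. The limit process describes the sequence only at certain sample sizes, whereas conclusion (ii) holds along all of them.

**Lemma 3** *Let $W$ be a limit process of a sequence $\mathbf w$ in a compact metric space. Let $\xi_t\in[-1,1]$ be the shifts of a measurable function of $W$, and let $0<\delta<1$. There is a sequence $\mathbf e$ in $[-1,1]$ such that the following hold for every continuous function $\phi$ of a finite two-sided window, where $\phi_t$ denotes its value on the window centered at $t$.*

*(i) $\displaystyle\limsup_n\frac1n\sum_{t\le n}\phi_t(\mathbf w,\mathbf e)\,e_t\ge E[\phi_0(W,\xi)\xi_0]-\delta\|\phi\|_\infty$.*

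*(ii) If the variables $\phi_t(W,\xi)\xi_t$ are orthogonal in $L^2$, then $n^{-1}\sum_{t\le n}\phi_t(\mathbf w,\mathbf e)\,e_t\to0$.*

**Proof:** Choose continuous finite-window functions $\xi^{j}$ of $W$, with values in $[-1,1]$, that converge to $\xi_0$ in $L^1$. Let $\mathbf e^j$ be obtained by sliding $\xi^j$ along $\mathbf w$, padded arbitrarily on the left. Then $(W,\xi^j)$ is a limit process of $(\mathbf w,\mathbf e^j)$, and its law converges to that of $(W,\xi)$.

We may therefore choose integers $n_j$, with $n_{j-1}<\delta n_j$ and $n_{j-1}/n_j\to0$, so that the empirical distributions of $(\mathbf w,\mathbf e^j)$ on $[1,n_j]$ converge to those of $(W,\xi)$. Set $e_t=e^j_t$ for $\delta n_j<t\le n_j$, and $e_t=0$ elsewhere. Write $b^j_t=\phi_t(\mathbf w,\mathbf e^j)e^j_t$.

The sum of $\phi_t(\mathbf w,\mathbf e)e_t$ up to $n_j$ differs from $\sum_{t\le n_j}b^j_t$ by at most $(\delta n_j+n_{j-1})\|\phi\|_\infty+O(1)$. This proves (i).

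For (ii), let $\delta n_j<n\le\delta n_{j+1}$. Up to an error $o(n_j)$, the sum up to $n$ equals $\sum_{t\in J}b^j_t$ for an interval $J\subseteq[1,n_j]$. For fixed $\ell$,
$$\frac1{n_j}\Big|\sum_{t\in J}b^j_t\Big|\le\frac1{n_j}\sum_{t\le n_j}\Big|\frac1\ell\sum_{i=0}^{\ell-1}b^j_{t+i}\Big|+\frac{2\ell\|\phi\|_\infty}{n_j}.$$
The right side converges to $E|\ell^{-1}\sum_{i=0}^{\ell-1}\phi_i(W,\xi)\xi_i|$, which is at most $\|\phi\|_\infty\ell^{-1/2}$ by orthogonality. Since $n_j<n/\delta$ and $\ell$ is arbitrary, (ii) follows. ∎

### 4.4 Real Valued Sequences

**Proof of Theorem 2:** If $|x_t|=u_t$, then $h(\mathbf y\|\mathbf x)\le h(\mathbf y\|\mathbf u)$, since conditioning reduces entropy. Hence (a) implies (b) by Corollary 1, and (b) implies (c) by Lemma A.

Suppose that (a) fails, as witnessed by a limit process $(U,Y)$. Lemma 2, with $\mathcal A_t=\sigma(U_{\le t})$, provides martingale differences $\zeta_t$ with
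$$\kappa=E[Y_0\zeta_0]=E[(Y_0-a)\zeta_0]>0.$$
Apply Lemma 3 with $\mathbf w=(\mathbf u,\mathbf y)$, $\xi=\zeta$ and $\delta<\kappa$. Now draw $x_t\in\{-u_t,u_t\}$ independently, with mean $e_t/2$. This is possible because $u_t\ge1/2$.

For a Markov scheme $g$, independence gives
$$E[g(x_{t-k}^{t-1})\,x_t]=\phi(u_{t-k}^{t-1},e_{t-k}^{t-1})\,e_t$$
with $\phi$ continuous. The variable $\phi(U_{t-k}^{t-1},\zeta_{t-k}^{t-1})$ is $\mathcal G_{t-1}$-measurable, so its products with $\zeta_t$ are orthogonal. By Lemma 3(ii) and Lemma B,
$$\frac1n\sum_{k<t\le n}g(x_{t-k}^{t-1})\,x_t\to0\quad\text{almost surely.}$$
Using a countable dense family of functions $g$, we conclude that $\mathbf x$ is almost surely memoryless with $c(\mathbf x)=0$.

By Lemma 3(i) and Lemma B, $\limsup_nn^{-1}\sum_{t\le n}x_ty_t\ge(\kappa-\delta)/2>0$ almost surely. Thus (c) fails. ∎

### 4.5 Binary Sequences

**Proof of Theorem 3:** Sufficiency is Corollary 1. For necessity, suppose that every $p$-normal sequence withstands $F$, but that $h(\mathbf y\|\mathbf x)>0$ along some $p$-normal $\mathbf x$. Choose a limit process $(X,Y)$ and a quantizer that witness this.

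Since $\mathbf x$ withstands $F$ and $X_0$ is binary, Lemma A shows that $X_0$ is independent of $(X_{<0},Y_{\le0})$. The information term in Lemma 1 therefore vanishes, and
$$\eta=H(Q_0\mid Q_{<0},X)>0 .$$
We will write part of this entropy into $\mathbf x$, at places where $F$ cannot notice the change.

*Markers.* Let $\alpha\ne\beta$ be interchangeable words with $|\alpha|\le|\beta|$. There is a letter $b$ with $\alpha b\beta\ne\beta b\alpha$. Any letter works if the lengths are equal, and otherwise we take $b$ different from letter $|\alpha|+1$ of $\beta$. For $K>|\alpha|+|\beta|+1$, define the markers
$$M^+=0^K1\,\alpha b\beta\,1,\qquad M^-=0^K1\,\beta b\alpha\,1 .$$
They are interchangeable, and have the same length $m$ and the same Bernoulli probability.

Distinct occurrences of markers cannot overlap. Indeed, suppose that one begins inside another. Its initial $K$ zeros cannot cover the final $1$ of the other, so they lie inside it. But the only run of $K$ zeros in a marker is the initial one. It follows that changing the signs of any set of markers in a sequence neither creates nor destroys occurrences.

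Let $\mathbf v$ be $\mathbf x$ with each marker replaced by the word $\bullet\circ\cdots\circ$ of length $m$. Put $y'_t=y_t$ if $t$ lies outside all markers, and $y'_t=0$ otherwise. Changing marker signs leaves $\mathbf v$ unchanged. It also leaves $\mathbf y'$ unchanged, since a time outside the markers is preceded only by complete markers.

*An innovation.* The pair $(\mathbf v,\mathbf y')$ is a continuous sliding-window function of $(\mathbf x,\mathbf y)$, and so has a corresponding limit process $(V,Y')$. Put $Q'_t=q(Y'_t)$. Then $P(Q'_0\ne Q_0)\le2m(1-p)^K$, which tends to zero with $K$.

Since $H(Q_1^n\mid X)\le H(Q'_1,\ldots,Q'_n\mid X)+nH(Q_0\mid Q'_0)$, Fano's inequality shows that for large $K$,
$$H(Q'_0\mid Q'_{<0},V)\ge H(Q'_0\mid Q'_{<0},X)\ge\eta-H(Q_0\mid Q'_0)>0 .$$
Fix such a $K$, and apply Lemma 2 to $(V,Y')$ with $\mathcal A_t=\sigma(V)$. Almost surely a marker starts at some positive time. Hence there is $\ell\ge1$ with
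$$\kappa=E\big[(Y'_0-a)\,\zeta_0\,\mathbf 1\{V_\ell=\bullet\}\big]>0 .$$

The variables $\xi_t=\zeta_{t-\ell}$ are martingale differences for the filtration $\mathcal G_{t-\ell}$, each member of which contains $\sigma(V)$. Apply Lemma 3 to $\mathbf w=(\mathbf v,\mathbf y')$ and $\xi$, with $\delta(1+|a|)<\kappa$. Draw independent signs $s_t$ with mean $e_t$. Form $\tilde{\mathbf x}$ by giving the sign $s_t$ to the marker that starts at $t$, whenever there is one.

*The new sequence is $p$-normal.* Fix a word. The indicator of its occurrence at time $t$ in $\tilde{\mathbf x}$ is a multilinear polynomial in finitely many nearby signs, with coefficients depending on a window of $\mathbf v$. Take expectations, and group the nonconstant monomials by their largest index. The probability of the occurrence then has the form
$$\psi_t(\mathbf v)+\sum_i\phi^i_{t+i}(\mathbf v,\mathbf e)\,e_{t+i},$$
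where the sum is finite and $\phi^i_{t+i}$ involves only those $e_j$ with $j<t+i$. By the martingale property of $\xi$ and Lemma 3(ii), each term of the sum has average tending to zero.

Because $\mathbf x$ is $p$-normal, the averages of $\psi_t(\mathbf v)$ converge to $E\psi_0(V)$. This is the probability of the word when the markers of a Bernoulli process receive fresh fair signs. That operation preserves the Bernoulli law, as $M^+$ and $M^-$ are equally likely. By Lemma B, $\tilde{\mathbf x}$ is almost surely $p$-normal.

*The new sequence does not withstand $F$.* Let $S_t=\pm1$ if $M^\pm$ starts at time $t$ in $\tilde{\mathbf x}$, and let $S_t=0$ otherwise. Lemma 3(i) and Lemma B give, almost surely,
$$\limsup_n\frac1n\sum_{\ell<t\le n}(y'_{t-\ell}-a)\,S_t>0 . \tag{2}$$
Fix a $p$-normal realization satisfying (2), and let $\tilde{\mathbf y}$ be the forecasts of $F$ along it.

Put $G_t=0$ if $t-\ell$ lies in a marker that ends before $t$, and $G_t=\tilde y_{t-\ell}$ otherwise. This is a $\tilde{\mathbf y}$-assisted scheme. Since markers do not overlap, $G_t=y'_{t-\ell}$ whenever $S_t\ne0$.

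By assumption, $\tilde{\mathbf x}$ withstands $F$. Repeated use of Lemma A(c) shows that, in every limit process, $\tilde X_0^{m-1}$ is Bernoulli and independent of $(\tilde X_{<0},\tilde Y_{\le0})$. Hence $E[(G_0-a)S_0]=0$ in every limit process, which contradicts (2). ∎

### 4.6 Advantage and Regret

A *stationary trajectory* is a stationary process $(Z,X)$ in $\mathcal Z\times A$ with $Z_{t+1}=\Phi(Z_t,X_t)$. We write $Y_t=r(Z_t)$.

Given random trajectories of lengths $n\to\infty$, view each from a uniformly chosen time. By compactness, the resulting laws have a subsequential weak limit. The limit is a stationary trajectory, because $\Phi$ is continuous. We call this operation *averaging*.

**Proof of Theorem 4:** For a horizon $m$, define $J_m=-B_m$ and
$$J_{t-1}(x_1^{t-1})=\min_{b\in[-1,1]}\,\max_{a\in A}\,\big[(b-a)^2+J_t(x_1^{t-1},a)\big]. \tag{3}$$
By backward induction, each $J_t$ is continuous and $J_0=R_m$. The inner maximum is strictly convex in $b$. Its minimizer $f_t(x_1^{t-1})$ is therefore unique and continuous, and $f_1,\ldots,f_m$ is a minimax strategy.

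*(a)* Extend the $f_j$ continuously, with values in $[-1,1]$, and put
$$g(x_{t-m+1}^{t-1})=\frac1m\sum_{j=1}^mf_j(x_{t-j+1}^{t-1}).$$
On a window $x_s^{s+m-1}$, the minimax strategy loses at most $R_m$ more than the machine started from $z_s$. By convexity,
$$\sum_{t=m}^n\big(g(x_{t-m+1}^{t-1})-x_t\big)^2\le\frac1m\sum_{s=1}^n\Big[R_m+\sum_{t=s}^{s+m-1}(y_t-x_t)^2\Big]\le\frac{nR_m}{m}+nL_n(F_z,\mathbf x)+4m .$$
The first $m-1$ rounds cost at most $m$. This proves (a), and shows that $\Delta(F_z,\mathbf x)\le\rho$ for all $\mathbf x$ and $z$.

*(b)* By the minimax theorem, the right side of (3) equals
$$\max_P\Big[\operatorname{Var}(P)+\int J_t(x_1^{t-1},a)\,P(da)\Big],$$
where $P$ ranges over probability measures on $A$. The maximand is jointly continuous on a compact set, so a maximizer can be chosen as a Borel function of the history. These choices define a law on $A^m$ with
$$R_m=\sum_{t=1}^mE\operatorname{Var}(X_t\mid X_1^{t-1})-EB_m(X_1^m).$$

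Start the machine from a Borel choice of the state attaining $B_m(X_1^m)$. No scheme has expected loss below the sum of the conditional variances. Hence the expected total loss of every Markov scheme exceeds that of the machine by at least $R_m$.

Averaging as $m\to\infty$ gives a stationary trajectory such that
$$E\big(g(X_{-k}^{-1})-X_0\big)^2-E(Y_0-X_0)^2\ge\rho$$
for every Markov scheme $g$. By approximation in $L^2$, the same holds with $\mu_0$ in place of $g$, where $\mu_t=E[X_t\mid X_{<t}]$. By the ergodic theorem,
$$\Lambda=\lim_n\frac1n\sum_{t=1}^n\big[(\mu_t-X_t)^2-(Y_t-X_t)^2\big]$$
exists almost surely and has mean at least $\rho$. Thus $P(\Lambda\ge\rho)>0$.

Let $F$ be any bounded Borel scheme, and put $F_t=F(X_1^{t-1})$. Then
$$(F_t-X_t)^2-(\mu_t-X_t)^2\ge-2(F_t-\mu_t)(X_t-\mu_t).$$
The right side is a bounded martingale difference for $\sigma(X_{\le t})$. By Lemma B, almost surely
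$$\liminf_n\,[L_n(F,X)-L_n(F_{Z_1},X)]\ge\Lambda .$$
For a countable family, choose a sample path on which $\Lambda\ge\rho$ and all these inequalities hold. This proves (b). Applying the argument to a countable, uniformly dense family of Markov schemes gives $\mathbf x$ and $z$ with $\Delta(F_z,\mathbf x)\ge\rho$. The main identity follows.

*(c)* Let $\mathbf x$ be memoryless with $c(\mathbf x)=c$. For a suitable limit process of the states and inputs,
$$\Delta(F_z,\mathbf x)=E\big[(X_0-c)^2-(Y_0-X_0)^2\big]. \tag{4}$$
This process is a stationary trajectory, and by Lemma A the law of $X_1^n$ is admissible in the definition of $\Gamma_n(c)$. Hence $n\Delta(F_z,\mathbf x)\le\Gamma_n(c)$ for every $n$.

Conversely, take laws that attain $\Gamma_n(c)$ to within $1$, start the machine from a best state, and average. The identities $E[g(X_{t-k}^{t-1})(X_t-c)]=0$ pass to the limit. We obtain a stationary trajectory with $E[X_0\mid X_{<0}]=c$ for which the expectation in (4) equals $\gamma(c)$.

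Almost all of its input paths are memoryless with constant $c$ [19, Proposition 4]. By the ergodic theorem, the advantage is at least $\gamma(c)$ with positive probability. ∎

### 4.7 Covering Numbers

**Proof of Theorem 5:** Suppose first that the covering numbers are subexponential. Every limit process of $(\mathbf x,\mathbf y)$ comes from a stationary trajectory. Fix one, fix a quantizer, and write $\mathcal P_t=\sigma(Q_{<t},X_{<t})$.

In a covering family of size $N_n(\epsilon)$, let $T$ be the index of the first scheme that tracks $Y_1^n$ along $X_1^n$, and let $\hat Y_t$ be its forecasts. Since $I(T;Q_t\mid\mathcal P_t)\le H(T\mid\mathcal P_t)-H(T\mid\mathcal P_{t+1})$, summation gives
$$nH(Q_0\mid\mathcal P_0)\le\log N_n(\epsilon)+\sum_{t=1}^nH(Q_t\mid T,\mathcal P_t).$$

The guess $q(\hat Y_t-\epsilon)$ is determined by $T$ and $\mathcal P_t$. It differs from $Q_t$ with probability at most $P\{q(Y_0-2\epsilon)\ne q(Y_0)\}$, which tends to zero with $\epsilon$ because $q$ is left continuous. Apply Fano's inequality, divide by $n$, and let $n\to\infty$ and then $\epsilon\to0$. We obtain $H(Q_0\mid\mathcal P_0)=0$.

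Conversely, suppose that all the causal entropies vanish. An ergodic stationary trajectory is the limit process of almost all its paths. Hence $Q_0$ is determined by $(Q_{<0},X_{<0})$, for every quantizer. The same holds for every stationary trajectory, because the ergodic component of $(Q,X)$ is itself determined by the past.

Fix $\epsilon>0$ and $0<\theta<1/4$. For each stationary trajectory, choose a quantizer with at most $K=\lceil4/\epsilon\rceil+2$ cells in $[-1,1]$, each of length at most $\epsilon$, whose cut points are not atoms of $Y_0$. Then choose $k$ and a continuous $\psi$ with
$$E\,|\psi(Q_1^k,X_1^k)-Q_{k+1}|<\theta .$$
The integrand is bounded and almost surely continuous, so the inequality holds throughout a weak neighborhood of the given law.

The laws of stationary trajectories form a compact set, which finitely many of these neighborhoods cover. Continue each trajectory of length $n$ with arbitrary inputs. For large $n$, its empirical law lies in one of the neighborhoods, since all limit points of such empirical laws are stationary trajectories. Rounding the corresponding $\psi$ to the nearest integer then makes at most $2\theta n$ errors.

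The quantized forecasts can therefore be generated causally from the inputs once three things are specified: the neighborhood, the first $k$ quantized forecasts, and the positions and correct values of the errors. Each specification defines a scheme, which forecasts a point of the indicated cell. Thus, with $C$ independent of $n$,
$$N_n(\epsilon)\le C\sum_{i\le2\theta n}\binom ni K^i .$$
The exponential growth rate of this bound tends to zero with $\theta$. ∎

**Proof of Corollary 2:** The forecasts depend only on $z$ and the magnitudes $\mathbf u$, and $\mathbf u$ itself belongs to $A^\infty$. Since $h(\mathbf y\|\mathbf x)\le h(\mathbf y\|\mathbf u)$, Theorem 2 shows that (a) and (b) are equivalent. Theorem 5 shows that (b) and (c) are equivalent. By Theorems 1 and 4, (b) implies (d).

Finally, assume (d), and let $\mathbf x$ be memoryless with $c(\mathbf x)=0$. By Theorem 4, no scheme $\lambda F_z$ has a positive advantage, so
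$$\limsup_n\frac1n\sum_{t\le n}\big(2\lambda x_ty_t-\lambda^2y_t^2\big)\le0\qquad\text{for all }\lambda\in[-1,1].$$
Dividing by $|\lambda|$ and letting $\lambda$ tend to zero from each side gives $n^{-1}\sum_{t\le n}x_ty_t\to0$. Theorem 2 now yields (a). ∎
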